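# Exact sparse reformulations of the epitome penalty: on what roof duality *must* lose

Claude

*Autonomous unpublished manuscript*

## Abstract

Epitome driven segmentation penalizes the squared difference between the foreground count of each histogram bin and a target, and optimizes the resulting energy by roof duality. A bin with $m$ voxels produces $\binom m2$ quadratic terms. We ask whether auxiliary variables can reduce this number without changing the energy or weakening the roof dual, and we determine the trade-off up to constant factors. Among exact quadratic reformulations of $\sum_{i<j}x_ix_j$ with at most $E$ quadratic terms, the least possible loss in the roof dual bound is $\Theta\big(\binom m2-E\big)$, for every $E$ between a constant multiple of $m$ and $\binom m2$. The lower bound allows any number of auxiliary variables and arbitrary real coefficients. It has a weighted form for every quadratic function with nonnegative quadratic coefficients. Persistent labels are lost as well: for even $m$, we give one-bin instances on which the original formulation labels every voxel, while every exact reformulation with fewer than $m^2/16$ quadratic terms labels none.

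## 1 Introduction

A histogram over a codebook of features is a convenient description of a structure to be segmented. Cosegmentation [2, 3] asks that the foreground histograms of two images agree. Motwani et al. [1] fix one of the two histograms, called the *epitome*, and add its squared distance from the foreground histogram to a Markov Random Field energy. The result is a Quadratic Pseudo-Boolean function (QPB). One minimum cut computes its roof dual [4, 5, 6], which supplies a lower bound on the energy and a set of *persistent* labels that agree with an optimal segmentation.

The graph in [1] has two arcs for every pair of voxels that share a codeword. With $n$ voxels and $\beta$ bins this is at least $n^2/\beta-n$ arcs. For a full $256^2\times128$ volume and, say, a thousand bins, it is about $7\times10^{10}$. Yet the penalty depends only on $\beta$ counts, and a counting circuit can express it exactly with far fewer terms. This raises a question. *How many of the bin edges can auxiliary variables remove before roof duality suffers?*

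Auxiliary variables are well studied in neighboring settings. For concave functions of a count they give graph cut gadgets [7]. Benson, Kleinberg and Veldt [8] make these gadgets sparse at the cost of a small error, and ask for lower bounds on gadget size. The epitome penalty is convex in the count, so those gadgets do not apply. Work on general quadratizations bounds the number of auxiliary *variables* [9], and recent work uses switching and sorting networks to obtain sparse QPBs for hard constraints [10, 11]. Closest to our question, Kolmogorov [12] proved that the roof relaxation of a quadratic function dominates all its bisubmodular relaxations. Thus a reformulation cannot improve the bound. We know of no earlier result that forces a *small* reformulation to worsen it.

The **key contributions** of this paper are: **(i)** Let a QPB have $M$ quadratic terms, all with positive coefficients. We show that any exact reformulation with $E<M$ quadratic terms lowers the roof dual bound, for suitable unary terms, by at least $1/107$ of the total weight of the $M-E$ lightest terms. **(ii)** For an epitome bin of size $m$, we match this up to a constant factor whenever $E$ is at least a constant multiple of $m$. **(iii)** For even $m$, we exhibit a range of unary strengths in which the original bin formulation labels all voxels, and every exact reformulation with fewer than $m^2/16$ quadratic terms labels none.

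These statements depend on exactness. If an energy error of $\delta m^2$ is acceptable, random sampling preserves the relaxation to the same accuracy with $O(m/\delta^2)$ terms (§6).

## 2 Preliminaries

We recall roof duality and then isolate the part of the segmentation energy that makes the graph dense.

### 2.1 Roof duality

Write a QPB $F$ as a multilinear polynomial. Its *size* is its number of nonzero quadratic coefficients. The *roof relaxation* $\hat F$ is the convex function on the unit cube obtained by the replacement

$$
uv\ \longmapsto\ \begin{cases}(u+v-1)_+ & \text{if the coefficient of } uv \text{ is positive},\\ \min(u,v) & \text{if it is negative}.\end{cases}
$$

It agrees with $F$ at binary points. Its minimum $\rho(F)$ is the *roof dual bound*, and it is attained at a half-integral point, that is, one with coordinates in $\{0,\frac12,1\}$ [4, 5]. The minimum cut algorithm returns such a minimizer. Coordinates equal to $0$ or $1$ are persistent, and the others are *unlabeled*. A *literal* is a variable $u$ or its complement $\bar u=1-u$.

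### 2.2 From the epitome energy toward exact reformulations

Let the bins $B_1,\dots,B_\beta$ partition the voxels, and let $\lambda>0$. The energy of [1] is

$$
f(x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_j\big(w_{j0}(1-x_j)+w_{j1}x_j\big)+\lambda\sum_{b=1}^{\beta}\Big(\sum_{j\in B_b}x_j-\hat{\mathcal H}_b\Big)^2. \tag{1}
$$

On a bin of size $m$, with $|x|=\sum_jx_j$, we have for binary $x$

$$
(|x|-\hat{\mathcal H})^2=2q_m(x)+(1-2\hat{\mathcal H})|x|+\hat{\mathcal H}^2,\qquad q_m(x)=\sum_{i<j}x_ix_j. \tag{2}
$$

A QPB $F(x,z)$ is an **exact reformulation** of $g(x)$ if $\min_zF(x,z)=g(x)$ for every binary $x$, where $z$ ranges over binary vectors. We place no restriction on the number of auxiliary variables or on the coefficients. Adding the same linear function of $x$ to $F$ and $g$ preserves exactness and size. It therefore suffices to study the quadratic part.

## 3 Optimization Model

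Let $Q$ be a symmetric nonnegative $m\times m$ matrix with zero diagonal, and put

$$
q(x)=\sum_{i<j}Q_{ij}x_ix_j,\qquad Q(A,B)=\sum_{i\in A,\ j\in B}Q_{ij}.
$$

A half-integral $x$ is described by its *state* $S=(A,Z)$, where $A$ indexes its ones and $Z$ its zeros. Checking each pair gives

$$
2\hat q(x)=Q(A,Z^c). \tag{3}
$$

In particular $\rho(q)=0$. The **loss** of an exact reformulation $F$ of $q$ is $\eta=-\rho(F)$. We will see in §4 that $\eta$ is the largest drop in the bound over all unary terms.

We first construct a very sparse reformulation. As in [10], it passes the ones through a network and penalizes failures of conservation. We use a superconcentrator so that the total weight of the penalties stays small.

**Proposition 1** *There is an absolute constant $K\ge1$ such that $q_m$ has an exact reformulation of size at most $Km$ whose coefficients have absolute values summing to at most $Km^2$. Its loss is at most $Km^2$.*

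*Proof.* There is a directed acyclic graph with $m$ inputs, $m$ outputs and $O(m)$ edges in which, for every $r$, any $r$ inputs and any $r$ outputs are joined by $r$ vertex-disjoint paths [13, 14]. Replacing fan-ins and fan-outs by binary trees, we may assume that degrees are bounded.

Introduce a binary flow variable on each edge. Add inflow $x_i$ at input $i$ and a binary outflow $y_k$ at output $k$. Let $r_v$ be inflow minus outflow at vertex $v$, and set

$$
F=\sum_{k=1}^m(k-1)y_k+m\sum_vr_v^2.
$$

The $r_v$ are integers with sum $|x|-|y|$. Hence

$$
F\ \ge\ \binom{|y|}2+m\,\big||x|-|y|\big|\ \ge\ \binom{|x|}2.
$$

Routing the ones of $x$ to the first $|x|$ outputs gives equality. Each $r_v$ involves boundedly many variables, which gives the bounds on size and coefficients. Every relaxed monomial lies in $[0,1]$, which gives the bound on the loss. ∎

The next two sections show that this loss cannot be avoided. Throughout them, $F$ is an exact reformulation of $q$ with size $E$ and loss $\eta$.

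## 4 Reparameterization and Graph Construction

We put $\hat F$ in the standard normal form of roof duality [4, 5], including the derivation in order to count edges.

Since $-\min(u,v)=(u+\bar v-1)_+-u$, the function $\hat F$ is affine plus $E$ terms $w(u+v-1)_+$, where $w>0$ and $u,v$ are literals. Each such term is the maximum of $p(u+v-1)$ over $p\in[0,w]$. By the minimax theorem, we can choose one $p$ for each term so that the resulting affine function has minimum $\rho(F)$ on the cube. That affine function equals $\rho(F)$ plus a nonnegative combination of literals. Also,

$$
w(u+v-1)_+-p(u+v-1)=(w-p)(u+v-1)_++p(\bar u+\bar v-1)_+.
$$

So $\hat F+\eta$ is a nonnegative combination of literals and of terms $(u+v-1)_+$.

The graph $\mathcal G$ has a node for each literal and two further nodes $s,\bar s$.

- A term $a(u+v-1)_+$ gives arcs $u\to\bar v$ and $v\to\bar u$, each of capacity $a$.
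- A term $au$ gives arcs $u\to\bar s$ and $s\to\bar u$, each of capacity $a$.

Ignoring directions, **at most $2E$ pairs of literals are adjacent**.

A *cut* is a node set $C$ containing $s$ but not $\bar s$. Its capacity $\operatorname{cap}(C)$ is the total capacity of the arcs leaving it. Capacity is submodular, and this holds for each arc separately. The *mirror* $C^\dagger=\{v:\bar v\notin C\}$ is a cut of the same capacity.

For a half-integral point $\xi=(x,z)$, let $C_\xi$ consist of $s$ and the literals of value $1$. Checking each term gives

$$
\operatorname{cap}(C_\xi)=2\hat F(\xi)+2\eta. \tag{4}
$$

The *terminals* are the $2m$ literals $x_i,\bar x_i$, and we call their set $T$. For $S\subseteq T$, let $h(S)$ be the least capacity of a cut with $C\cap T=S$. The function $h$ is submodular. We identify a state $(A,Z)$ with the set $\{x_i:i\in A\}\cup\{\bar x_j:j\in Z\}$.

For a state $S$, the minimum $h(S)$ is attained by a cut of the form $C_\xi$. Indeed, if $C$ is optimal, then $C\cap C^\dagger$ has the same terminals and contains no complementary pair. Its mirror is $C\cup C^\dagger$, so submodularity gives $\operatorname{cap}(C\cap C^\dagger)\le\operatorname{cap}(C)$.

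We measure the distortion of the relaxation at a state by

$$
\varphi(S)=h(S)-Q(A,Z^c).
$$

The following lemma is the only place where exactness is used. Its uncrossing step is a form of the autarky argument for bisubmodular functions [12].

**Lemma 1** *The function $\varphi$ is nondecreasing under inclusion of states. Moreover, $\varphi(\emptyset)=h(\emptyset)=0$ and $\varphi\le2\eta$.*

*Proof.* Let $C=C_\xi$ for a half-integral $\xi$, and let $D=C_\sigma$ for a binary $\sigma$. Two applications of submodularity give

$$
\operatorname{cap}(C)+\operatorname{cap}(D)+\operatorname{cap}(C^\dagger)\ge\operatorname{cap}(C\cap D)+\operatorname{cap}\big((C\cup D)\cap C^\dagger\big)+\operatorname{cap}(C^\dagger\cup D).
$$

The last cut is the mirror of $C\cap D$. The middle one is $C_{\sigma'}$, where the binary point $\sigma'$ follows $\xi$ on the integral coordinates of $\xi$ and follows $\sigma$ elsewhere. By (4),

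$$
\operatorname{cap}(C\cap D)\le\operatorname{cap}(C)+F(\sigma)-F(\sigma'). \tag{5}
$$

Fix a state $(A,Z)$ and an index $j\notin A\cup Z$. Choose $C$ optimal for $(A,Z+j)$, and choose $\sigma$ with optimal auxiliary values for $x=1_{A+j}$. Then $C\cap D$ has state $(A,Z)$, and $\sigma'$ has $x=1_A$. Exactness and (5) give

$$
h(A,Z)\le h(A,Z+j)+Q(A,\{j\}).
$$

This says that $\varphi(A,Z)\le\varphi(A,Z+j)$.

Next choose $C$ optimal for $(A+j,Z)$, and $\sigma$ optimal for $x=1_{Z^c-j}$. Again $C\cap D$ has state $(A,Z)$, and now $\sigma'$ has $x=1_{Z^c}$. Hence

$$
h(A,Z)\le h(A+j,Z)-Q(\{j\},Z^c),
$$

which says that $\varphi(A,Z)\le\varphi(A+j,Z)$.

It follows that $h(S)\ge\varphi(S)\ge\varphi(\emptyset)=h(\emptyset)$ for every state. Some state has $h(S)=0$, by half-integrality and (4). So $h(\emptyset)=0$.

Finally, at the state of a binary $x$, exactness and (4) give $h\le2q(x)+2\eta$, that is, $\varphi\le2\eta$. Every state is contained in such a state. ∎

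Combining (3) and (4), and minimizing over half-integral $z$, we obtain for half-integral $x$ with state $S$

$$
\min_z\hat F(x,z)=\hat q(x)-\eta+\tfrac12\varphi(S). \tag{6}
$$

Thus $0\le\rho(q+L)-\rho(F+L)\le\eta$ for every linear function $L(x)$. The drop equals $\eta$ whenever the all-$\frac12$ point minimizes $\hat q+L$.

## 5 Path Packing and Loss analysis

If $\varphi$ is small, we will find paths in $\mathcal G$ that carry nearly all the weight of $Q$ and join at most $2E$ ordered pairs of indices. This alone does not contradict sparsity, since a sparse graph with heavy edges has such paths too. We then use Lemma 1 at atypical states, in which many neighbors of one voxel are switched on together, to rule out heavy edges.

Fix $U,W\subseteq[m]$ that are **either both equal to $[m]$ or disjoint**. Call a state *admissible* if $A\subseteq U$ and $Z\subseteq W$. Let $\Delta$ be the maximum of $\varphi$ over admissible states.

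A *packing* is a finite family of directed paths with positive weights, such that the total weight through each arc is at most its capacity. The capacity of a cut is at least the weighted number of times these paths leave it.

**Lemma 2** *There is a packing that consists of two kinds of paths.*

- *Outer paths start at some $x_i$ with $i\in U$, and end at a node that no cut with an admissible state contains. Their total weight is at least $Q(U,W^c)$.*
- *Inner paths run from some $x_i$ with $i\in U$ to some $\bar x_j$ with $j\in W$ and $j\ne i$. Their total weight $\Lambda$ is at least $Q(U,W)-16\Delta$.*

*The set $\mathcal P$ of ordered pairs $(i,j)$ joined by an inner path has at most $2E$ elements.*

*Proof.* **Finding paths.** Let $T_W=\{\bar x_j:j\in W\}$. Let $T_O$ consist of $\bar s$ and all terminals outside $T_W\cup\{x_i:i\in U\}$. Add a new sink, and join $T_O$ to it with infinite capacity. Join $T_W$ to it through a single bottleneck of capacity $Q(U,W)$. Use $s$ and the nodes $x_i$, $i\in U$, as sources.

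Every separating cut has capacity at least $Q(U,[m])$. If it avoids the bottleneck, it has state $(U,\emptyset)$, and the claim follows from $\varphi\ge0$. Otherwise it pays $Q(U,W)$, which suffices when $W=[m]$. When $U$ and $W$ are disjoint, it also has a state $(U,Z)$ with $Z\subseteq W$, and so pays at least a further $Q(U,W^c)$.

Decompose a flow of value $Q(U,[m])$ into paths. None starts at $s$, because $h(\emptyset)=0$. Call the paths that use the bottleneck inner and the others outer. Shorten each inner path so that it runs from a source to a nonsource terminal with no terminal in its interior. If it now ends in $T_O$, call it outer. For some $\gamma\ge0$, the inner and outer weights are then $Q(U,W)-\gamma$ and $Q(U,W^c)+\gamma$.

**Removing crossings.** Set aside the inner paths from $x_i$ to $\bar x_i$, and let $\ell$ be their total weight. Two remaining inner paths *cross* if they share a node but have different starts and different ends. While such a pair exists, set aside the smaller of the two weights from both paths. Each step eliminates a path, so the process stops. Let $2\omega$ be the weight set aside in this way.

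Choose independent uniform bits $\tau_i$. Consider the admissible state with $A=\{i\in U:\tau_i=1\}$ and $Z=\{j\in W:\tau_j=0\}$, and any cut with this state. An outer path from $x_i$ leaves the cut if $\tau_i=1$. An inner path from $x_i$ to $\bar x_j$ leaves it if $\tau_i\tau_j=1$.

A crossing pair $x_i\to\bar x_j$, $x_k\to\bar x_l$ leaves the cut at least $\min(\tau_i+\tau_k,\tau_j+\tau_l)$ times, as we see by considering the side on which the shared node lies. This minimum is at least $\tau_i\tau_j+\tau_k\tau_l$, and exceeds it by one when $\tau_i=\tau_l\ne\tau_j=\tau_k$. The sets $\{i,l\}$ and $\{j,k\}$ are disjoint, so this event has probability at least $1/8$. Therefore

$$
\frac{Q(U,W)}4+\frac{Q(U,W^c)}2+\frac\gamma4+\frac\ell4+\frac\omega8\ \le\ \mathbb E\,h(A,Z)\ \le\ \frac{Q(U,W)}4+\frac{Q(U,W^c)}2+\Delta.
$$

Hence $\gamma+\ell+2\omega\le16\Delta$. Discarding what was set aside leaves the stated inner weight.

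**Counting pairs.** Any two surviving inner paths through a given node share a start or an end. It follows that they all share a start or all share an end. Mark each interior node with such a common terminal, and mark each terminal with itself.

On an inner path from $x_i$ to $\bar x_j$, every node is marked $x_i$ or $\bar x_j$. So two adjacent literals carry these two marks, and the marks determine $(i,j)$. There are at most $2E$ adjacent pairs of literals, so $|\mathcal P|\le2E$. ∎

Fix this packing and an admissible state $S=(A,Z)$. A path is *active* if it starts in $S$ and ends outside $S$. Let $d(S)$ be the total weight of active paths. An inner path is *idle* if its ends are both in $S$ or both outside $S$. A cut *splits* a path if it contains some but not all of its nodes. If a cut with state $S$ splits an idle path, the path leaves that cut.

For $j\in W$, let $a_j(C)$ be the weight of the idle paths that end at $\bar x_j$ and are split by $C$. Define

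$$
\mu_j(S)=\max_{C\cap T=S}\Big\{a_j(C)-\big(\operatorname{cap}(C)-h(S)\big)\Big\}\ \ge0.
$$

This is the largest discount at which these paths can be split.

**Lemma 3** *Each of $\sum_{j\in W\setminus Z}\mu_j(S)$ and $\sum_{j\in Z}\mu_j(S)$ is at most $h(S)-d(S)$.*

*Proof.* Among cuts with state $S$, the excess $\operatorname{cap}(C)-h(S)$ is nonnegative and submodular. It is therefore subadditive under unions and under intersections. Choose a maximizing cut $C_j$ for each $j$ in the sum. Let $C$ be their union for the first sum, and their intersection for the second. (If the sum is empty, let $C$ be an optimal cut.)

In either case, $C$ splits every path counted by some $a_j(C_j)$. Thus

$$
d(S)+\sum_ja_j(C_j)\ \le\ \operatorname{cap}(C)\ \le\ h(S)+\sum_j\big(\operatorname{cap}(C_j)-h(S)\big).
$$

Rearranging proves the claim. ∎

We can now show that the pairs in $\mathcal P$ hold nearly all of the *original* weight.

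**Proposition 2** *We have $Q(U,W)-\sum_{(i,j)\in\mathcal P}Q_{ij}\le107\Delta$.*

*Proof.* Draw independent types $\tau_i$ uniformly from $\{0,\frac12,1\}$. Let $S(\tau)$ be the state with $A=\{i\in U:\tau_i=1\}$ and $Z=\{i\in W:\tau_i=0\}$. An inner path is active with probability $2/9$, and an outer path with probability $1/3$. By Lemma 2,

$$
\mathbb E\big[h(S)-d(S)\big]\le\tfrac29\big(Q(U,W)-\Lambda\big)+\Delta\le\tfrac{41}9\Delta. \tag{7}
$$

**One voxel.** Fix $j\in W$, and condition on $\tau_j=\frac12$. Put $t=\bar x_j$ and $N_j=\{i:(i,j)\in\mathcal P\}$. Let $d_{ij}$ be the weight of the inner paths from $x_i$ to $t$.

Obtain $\tau'$ from $\tau$ by exchanging the types $1$ and $\frac12$ on $N_j$. The states $S=S(\tau)$ and $S'=S(\tau')$ have the same distribution. Their union $R$ is admissible. It is obtained from $S$ by switching on the voxels in

$$
I=\{i\in N_j:\tau_i=\tfrac12\}.
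$$

Choose optimal cuts $C_1,C_2,C_3$ for the states $R$, $S+t$ and $S'+t$. Form the cuts

$$
D_1=C_1\cap C_2,\qquad D_2=(C_1\cup C_2)\cap C_3,\qquad D_3=C_1\cup C_2\cup C_3.
$$

Their states are $S$, $S'+t$ and $R+t$, respectively. By submodularity, each arc leaves at least as many of the three $C$'s as of the three $D$'s.

Consider an inner path from $x_i$ to $t$ with $i\in I$. It leaves $C_1$, and it is idle for both $S$ and $S'+t$. If neither $D_1$ nor $D_2$ splits it, then it is disjoint from $D_1$ and contained in $D_2\subseteq D_3$. In that case it leaves none of the $D$'s. Summing over these paths,

$$
\sum_{r=1}^3\operatorname{cap}(C_r)\ \ge\ \sum_{r=1}^3\operatorname{cap}(D_r)+\sum_{i\in I}d_{ij}-a_j(D_1)-a_j(D_2).
$$

Use the definition of $\mu_j$ for $D_1$ and $D_2$, and the bound $\operatorname{cap}(D_3)\ge h(R+t)$. This gives

$$
\sum_{i\in I}d_{ij}\le\big[h(R)-h(R+t)\big]-\big[h(S)-h(S+t)\big]+\mu_j(S)+\mu_j(S'+t).
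$$

The state $R$ is atypical, but Lemma 1 still gives $\varphi(R)\le\varphi(R+t)$. Substituting $h(A,Z)=Q(A,Z^c)+\varphi(A,Z)$, we obtain

$$
\sum_{i\in I}(d_{ij}-Q_{ij})\le\big[\varphi(S+t)-\varphi(S)\big]+\mu_j(S)+\mu_j(S'+t). \tag{8}
$$

**Averaging.** Each $i\in N_j$ lies in $I$ with probability $1/3$. Both $S+t$ and $S'+t$ are distributed as $S(\tau)$ conditioned on $\tau_j=0$. Take expectations in (8), sum over $j\in W$, and remove the conditioning. Using $\mu_j\ge0$, we get

$$
\frac13\Big(\Lambda-\sum_{(i,j)\in\mathcal P}Q_{ij}\Big)\le3\,\mathbb E\Big[\sum_{j\in Z}\big(\varphi(A,Z)-\varphi(A,Z-j)\big)+\sum_{j\in W\setminus Z}\mu_j(S)+\sum_{j\in Z}\mu_j(S)\Big].
$$

For fixed $A$, the function $\varphi(A,\cdot)$ is submodular, because $h$ is submodular and $Q(A,Z^c)$ is modular in $Z$. The first sum is therefore at most $\varphi(A,Z)-\varphi(A,\emptyset)\le\Delta$. By Lemma 3 and (7), each of the other two has expectation at most $41\Delta/9$.

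Thus $\Lambda-\sum_{\mathcal P}Q_{ij}\le91\Delta$. Adding $Q(U,W)-\Lambda\le16\Delta$ completes the proof. ∎

**Theorem 1** *Let $q=\sum_{i<j}Q_{ij}x_ix_j$ have $M$ nonzero coefficients, all positive. Every exact reformulation of size $E<M$ has loss at least $1/107$ times the sum of the $M-E$ smallest of these coefficients.*

*Proof.* Apply Proposition 2 with $U=W=[m]$, using $\Delta\le2\eta$. Each coefficient occurs for two ordered pairs, and $\mathcal P$ omits at least $2(M-E)$ of these pairs. The omitted weight is at least twice the stated sum and at most $214\eta$. ∎

## 6 Results for Epitome Segmentation

**Overview.** We now apply the analysis to **(1)** the bound for one bin, **(2)** persistent labels, and **(3)** a whole image volume. We then explain why exactness is needed. All results here are proved; we report no experiments.

**The bound for one bin.** Let $\eta_m(E)$ be the infimum of the loss over exact reformulations of $q_m$ of size at most $E$.

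**Theorem 2** *There are absolute constants $K,K'$ such that, for all integers $m,E$ with $Km\le E\le\binom m2$,*

$$
\frac1{107}\Big(\binom m2-E\Big)\ \le\ \eta_m(E)\ \le\ K'\Big(\binom m2-E\Big).
$$

*Proof.* The lower bound is Theorem 1. Put $r=\binom m2-E$. If $r=0$, use $q_m$ itself. Otherwise let

$$
k=\min\big(m,\lceil2K+1+\sqrt{2r}\,\rceil\big),
$$

and replace the terms among the first $k$ variables by the construction of Proposition 1. If $k=m$, the size is at most $Km\le E$. If $k<m$, we save at least $\binom k2-Kk\ge r$ terms. The retained terms have nonnegative relaxations, so the loss is at most $Kk^2=O(r)$. ∎

The loss appears for the bin penalty itself, with no added unary terms. The relaxation of (2) is convex and symmetric, so it has a minimizer with all coordinates equal. For $\frac12\le\hat{\mathcal H}\le m-\frac12$, the slopes along this diagonal show that the all-$\frac12$ point is one. By (6), the bound for $\lambda(|x|-\hat{\mathcal H})^2$ then drops by exactly $2\lambda\eta$.

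**Persistent labels.** A weaker bound need not mean fewer labels, since the relaxation might merely shift by a constant. Proposition 2 excludes this as well.

Let $m=2k$, and let $x^*$ be binary with $k$ ones. Consider one bin with the correct epitome, no smoothness terms, and unary terms that all favor $x^*$:

$$
f_\theta(x)=(|x|-k)^2+\theta\sum_j|x_j-x_j^*|. \tag{9}
$$

**Theorem 3** *Let $m=2k$ and $\theta=k-1+\varepsilon$, where $0<\varepsilon\le m/436$. The only half-integral minimizer of $\hat f_\theta$ is $x^*$. For every exact reformulation of $f_\theta$ of size less than $m^2/16$, every half-integral minimizer of its roof relaxation leaves all $m$ voxels unlabeled.*

*Proof.* By (2), the reformulation is $2F$ plus an affine function of $x$, where $F$ is an exact reformulation of $q_m$. Let $V(S)$ be its least relaxed value at the state $S=(A,Z)$, minus its least relaxed value at the empty state. From (2), (3) and (6),

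$$
V(S)\ \ge\ \frac{k-\varepsilon}2|S|-|A||Z|+\varphi(S), \tag{10}
$$

with equality exactly when all labels of $S$ agree with $x^*$.

We have $|A||Z|\le|S|^2/4$. Also, on $0\le|S|\le2k$, the convex expression $|S|^2/4-(k-\varepsilon)|S|/2$ is at most $\varepsilon k$, with equality only at $|S|=2k$. The original formulation has $\varphi=0$. For it, $V\ge-\varepsilon k$, with equality precisely at $x^*$.

Now take a reformulation of size $E$, and suppose that a nonempty state has $V(S)\le0$. By (10), $|S|\ge2(k-\varepsilon)$, and hence

$$
|A||Z|\ge(k-\varepsilon)^2,\qquad\varphi(S)\le\varepsilon k.
$$

Apply Proposition 2 with $U=A$ and $W=Z$. Lemma 1 gives $\Delta=\varphi(S)$, so

$$
2E\ \ge\ |A||Z|-107\varphi(S)\ \ge\ k^2-109\varepsilon k\ \ge\ k^2/2.
$$

Thus $E\ge m^2/16$. For smaller $E$, the empty state is the only optimal state. ∎

**Whole image volumes.** A reformulation of (1) could share auxiliary variables between bins or mix them with smoothness terms. This does not avoid the lower bound.

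**Corollary 1** *Consider (1) on $n$ voxels of $\mathbb Z^3$, where neighbors differ by at most one in each coordinate. For every exact reformulation $F$ of $f$ of size $E$, there is a change $L(x)$ of the unary terms such that*

$$
\rho(f+L)-\rho(F+L)\ \ge\ \frac{2\lambda}{107}\Big(\frac{n^2/\beta-8n}{128}-E\Big).
$$

*Proof.* The eight parity classes of $\mathbb Z^3$ contain no neighboring pairs. By convexity and averaging, one class $J$ contains at least

$$
\sum_b\frac{|B_b|(|B_b|-8)}{128}\ \ge\ \frac{n^2/\beta-8n}{128}
$$

pairs that share a bin. Setting $x_j=0$ outside $J$ turns $f$ into $q+L_0$, where $L_0$ is affine and $q$ has coefficient $2\lambda$ on these pairs. It turns $F-L_0$ into an exact reformulation $F_J$ of $q$ of size at most $E$. Setting a variable to zero commutes with taking the roof relaxation.

Let $L=-L_0+\kappa\sum_{j\notin J}x_j$ with $\kappa$ sufficiently large. Then $\rho(f+L)=0$ and $\rho(F+L)\le\rho(F_J)\le0$. Theorem 1 applied to $F_J$ gives the claim. ∎

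The corollary covers the 18-neighbor system used in [1].

**Inexact reformulations.** Ordinary edge sampling, as in [15], behaves very differently. Let $m\ge3$, $\delta\le1$ and $p=12/(\delta^2m)\le1$. Keep each term of $q_m$ with probability $p$ and give it weight $1/p$. Call the resulting matrix $Q'$.

For fixed $A,B$, Bernstein's inequality bounds the probability that $|Q'(A,B)-Q(A,B)|>\delta m^2$ by $2e^{-\delta^2m^2p/6}=2e^{-2m}$. A union bound over the $4^m$ pairs and Markov's inequality give a choice with no such deviation and at most $12m/\delta^2$ terms. By (3), its energy and its relaxation are accurate to $\delta m^2/2$ at all half-integral points.

So for a small fixed $\delta$, linear size suffices for an approximate energy. By Theorem 2, an exact energy with loss at most $\delta m^2$ needs at least $\binom m2-107\delta m^2$ terms.

## 7 Discussion and Conclusions

For an epitome bin, the dense formulation of [1] is the smallest exact one that retains its roof dual bound. Auxiliary variables can bring the size down to $O(m)$, but each term saved costs a constant amount of that bound. The cause is Lemma 1. Exactness imposes a one-sided inequality on the relaxation at every partial labeling, including the rare ones that a sampled graph gets wrong.

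Our lower bounds concern roof duality applied to an explicit QPB with the same energy values. They do not restrict algorithms that handle the bin edges implicitly, stronger relaxations, or encodings of hard constraints that preserve only the feasible set. We have not optimized the constants. It remains open to find the best constant in Theorem 2, and the least energy error at which sparse formulations with small loss become possible.
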